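# The Exact Asymptotic Risk of Predicting Markov Chains from an Arbitrary Start

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax KL risk of predicting an i.i.d. process over a fixed alphabet is known up to a factor $1+o(1)$. For Markov chains, the best available results give only its order, and assume stationarity. We determine the risk up to a factor $1+o(1)$ for the class of all $k$-state chains, with arbitrary initial distribution and no mixing assumption.

For $k=2$ the risk is $(1+o(1))\log\log n/(en)$. For each $k\ge3$ it is $(c_k+o(1))\log n/n$, and add-constant estimators with a small constant come arbitrarily close to it. We give a variational formula for $c_k$, and evaluate it in closed form for $k\le 11$ and $k\ge440$. In particular, $c_3=1/e$ and $c_k=(k+1)^3/(108e)+O(k)$.

## 1 Introduction

A Markov chain is the simplest model of data with memory, and forecasting its next state is the most basic use of that model. We ask exactly how much is lost when the chain has to be learned from the trajectory being forecast.

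Let $\mathbb M^k$ be the collection of Markov chains over $[k]=\{1,\dots,k\}$, with any initial distribution $\mu$ and any transition matrix $M$. An *estimator* $\hat P$ maps a sample $X^n$ to a distribution $\hat P_{X^n}$ over $[k]$. The *minimax prediction risk* is
$$
\rho_n(\mathbb M^k):=\inf_{\hat P}\sup_{\mu,M}\ \mathbb E\,D_{\rm KL}\big(M(X_n,\cdot),\hat P_{X^n}\big).
$$
Logarithms are natural, $k$ is fixed, and $n\to\infty$. As in [HOP18], $a\lesssim b$ means $a\le(1+o(1))b$, and $a\asymp b$ means $a/b\to1$. For i.i.d. processes the corresponding risk is $\asymp(k-1)/(2n)$ [BS04].

**Related Work.** Falahatgar, Orlitsky, Pichapati and Suresh [FOPS16] found the order $\log\log n/n$ for two states. Hao, Orlitsky and Pichapati [HOP18, Theorem 1] stated that
$$
\frac{(k-1)\log\log n}{4en}\lesssim\rho_n(\mathbb M^k)\lesssim\frac{2k^2\log\log n}{n}.
$$
Han, Jana and Wu [HJW23] observed that this upper bound implicitly assumes mixing. For *stationary* chains with $3\le k\le O(\sqrt n)$, they proved that the risk is $\Theta(\frac{k^2}{n}\log\frac n{k^2})$. Their upper bound uses stationarity and an average of add-one estimators, and they asked whether a single add-constant estimator attains the optimal rate. The recent papers [BG26, CM26] predict independent test data, which is a different problem.

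Our answer involves *phase-type densities of order $r$*. These are the densities of absorption times of continuous-time chains with at most $r$ transient states. Let $\gamma_r$ be the supremum of $f(1)$ over such densities, and let $\gamma_0:=0$. Define
$$
q_1(x):=x(x+1),\qquad q_d(x):=\lfloor (x+1)^2/4\rfloor\quad(d\ge2),
$$
$$
c_k:=\tfrac12\max\big\{d\,\gamma_r\,q_d(x):\ d,r,x\in\mathbb Z_{\ge1},\ (r+1)d+x\le k\big\}.\tag{1}
$$

**Theorem 1.** *For every $k\ge3$,*
$$
\rho_n(\mathbb M^k)\asymp c_k\frac{\log n}{n}.
$$
*For every $\beta\in(0,1]$, the worst-case risk of the add-$\beta$ estimator is $\lesssim(c_k+k^3\beta)\log n/n$.*

The next result evaluates the constant. Let $\gamma_r^\circ:=r^re^{-r}/(r-1)!$, the value at $1$ of the mean-one Erlang density of order $r$.

**Theorem 2.** *We have*
$$
c_k=\begin{cases}
\dfrac1e\dbinom{k-1}2,&3\le k\le7,\\[2mm]
\dfrac4{e^2}\dbinom{k-2}2,&8\le k\le11,\\[2mm]
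\dfrac1{2e}\displaystyle\max_{2\le d<k/2}d\Big\lfloor\frac{(k+1-2d)^2}4\Big\rfloor=\frac{(k+1)^3}{108e}+O(k),&k\ge440.
\end{cases}
$$
*For every $k\ge3$, $c_k^\circ\le c_k\le\sqrt{\pi/2}\,c_k^\circ$, where $c_k^\circ$ is (1) with $\gamma_r^\circ$ in place of $\gamma_r$.*

Thus the quadratic dependence on $k$ in [HJW23] becomes cubic without stationarity. For each fixed $k\ge3$, their question about add-constant estimators has a positive answer. Finally, for two states we close the gap of $32e$ between the bounds of [HOP18].

**Theorem 3.** $\rho_n(\mathbb M^2)\asymp\dfrac{\log\log n}{en}$.

Section 2 fixes notation. Section 3 describes the prior behind the lower bound, Section 4 reduces the upper bound to three lemmas, and Section 5 evaluates the constant. Section 6 concludes, and Sections 7 to 10 contain the remaining proofs.

## 2 Definitions and Notation

From now on the sample is $X_0,\dots,X_n$. This shift of $n$ does not affect the theorems. In the proofs, implied constants may depend on $k$ and $\beta$.

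### 2.1 Add-constant estimators

Let $N_{ij}$ count the transitions $i\to j$ in the sample, and let $N_i=\sum_jN_{ij}$. When $X_n=i$, the *add-$\beta$ estimator* assigns probability $(N_{ij}+\beta)/(N_i+k\beta)$ to state $j$.

### 2.2 More on Markov chains

Let $\tau_i:=\min\{s\ge0:X_s=i\}$. We build the chain started at $i$ from an infinite i.i.d. sequence of excursions from $i$, whose lengths may be infinite. Let $S_m$ be the total length of the first $m$ excursions. Their first steps $Y_1,Y_2,\dots$ are i.i.d. with law $p:=M(i,\cdot)$.

Let $D_m$ be the loss of the add-$\beta$ estimate of $p$ from $Y_1,\dots,Y_m$, and set
$$
\Delta_j(m):=\sum_{l\le m}(\mathbf 1_{Y_l=j}-p_j),\qquad
\ell_i(t):=\sum_{m\ge0}\mathbb E[D_m;S_m=t],\qquad
B_i(t):=\sum_m D_m\mathbf 1_{t<S_m\le2t}.
$$
Throughout, $L:=k!$. The *lifted chain* on $[k]\times\mathbb Z_L$ moves from $(i,a)$ to $(j,a+1)$ with probability $M_{ij}$. An *edge* is an ordered pair of states.

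## 3 Minimax prediction: lower bound

Our chains first wait and then enter a *core* with unknown transition probabilities. This device is from [HJW23]. We design the waiting part to make entrance shortly before time $n$, and in the right phase, as likely as possible. It combines two hitting-time examples in [NPZ17]: a pure-birth chain, and a cycle due to Kozma and Zeitouni.

Fix $(d,r,x)$ as in (1), and a phase-type density $f(u)=\alpha e^{uQ}\mathbf q$. Here $Q$ is an $r\times r$ subgenerator and $\mathbf q=-Q\mathbf 1$.

**Waiting part.** Its states are $[r]\times\mathbb Z_d$. If $b\ne d-1$, the chain moves from $(j,b)$ to $(j,b+1)$. From $(j,d-1)$ it moves to $(j',0)$ with probability $(I+dQ/n)_{jj'}$, and to a fixed core state $o$ with probability $d\mathbf q_j/n$. It starts at $(j,-n\bmod d)$ with $j\sim\alpha$.

**Core.** It has $d+x$ states, arranged in $d$ layers that are visited cyclically. The first layer $U$ contains $o$, and the next layer is $V$.

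- If $d=1$, then $U=V$ is the whole core.
- If $d\ge2$, then $|U|=\lfloor(x+1)/2\rfloor$, $|V|=\lceil(x+1)/2\rceil+1$, and the other layers are singletons.

Core states outside $U$ move uniformly to the next layer. In each row from $U$ to $V$, the first $|V|-1$ entries are independent and uniform on $[\frac1{2|V|},\frac1{|V|}]$. These free entries form a vector $\theta$ of dimension $q_d(x)$. Unused states are unreachable.

Section 7 shows that the Bayes risk of this prior is $\gtrsim\frac12d f(1)q_d(x)\log n/n$. Optimizing over $f,d,r,x$ gives the lower bound in Theorem 1.

## 4 Minimax prediction: upper bound

By the strong Markov property, the risk of the add-$\beta$ estimator equals
$$
\sum_{i\in[k]}\sum_{s=0}^n\Pr(\tau_i=n-s)\,\ell_i(s).\tag{2}
$$
The first lemma controls hitting times. Part (a) is a small extension of [NPZ17, Proposition 1.1], with the same proof.

**Lemma 1.** *The following hold uniformly over $\mathbb M^k$.*

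*(a) The probability that $X_t=i$ with fewer than $m$ earlier visits to $i$ is at most $km/(t+1)$. In particular, $\Pr(\tau_i=t)\le k/(t+1)$.*

*(b) $\|M^{s+jL}-M^s\|\to0$ as $j/s\to0$. The same holds for all substochastic matrices of order at most $k$.*

*(c) If $s,s'\ge n/2$ and $s\equiv s'\pmod L$, then $n|\Pr(\tau_i=s)-\Pr(\tau_i=s')|\to0$ as $|s-s'|/n\to0$.*

**Lemma 2.** *Uniformly over $M$ and $t\ge1$, $\mathbb E B_i(t)^2=O(1)$ and $\ell_i(t)=O(1/t)$.*

These lemmas show that the terms of (2) with $s>n/2$ or $s\le1$ total $O(1/n)$. Split the remaining terms into *blocks* $t<s\le2t$, with $t$ a power of two. Each block also contributes $O(1/n)$.

Let $K:=\sqrt{\log n}$, and let $\sigma_\varepsilon$ be the first time the lifted chain completes the edge $\varepsilon$. Call $t$ *quiet* if $K^2\le t\le n/K$ and
$$
\Pr\nolimits_v(t/K<\sigma_\varepsilon\le Kt)\le1/K\quad\text{for all lifted states }v\text{ and edges }\varepsilon.
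$$
For fixed $(v,\varepsilon)$, these probabilities sum to $O(\log K)$ over the powers of two. Hence only $O(K\log K)=o(\log n)$ blocks are not quiet.

**Lemma 3.** *Uniformly over $\mathbb M^k$ and quiet $t$,*
$$
n\sum_i\sum_{t<s\le2t}\Pr(\tau_i=n-s)\,\ell_i(s)\le(c_k+k^3\beta)\log2+o(1).
$$

There are at most $\log_2n$ blocks, so the add-$\beta$ bound in Theorem 1 follows. Letting $\beta\to0$ gives $\rho_n(\mathbb M^k)\lesssim c_k\log n/n$.

## 5 The leading constant

The Erlang law is the least variable phase-type law of its order [AS87, OC91]. We need related bounds on densities. For reversible chains, a bound of order $\sqrt r$ appears in [NPZ17].

**Lemma 4.** *For all $r\ge1$, $\gamma_r^2\le\frac{r-1}4+\frac4{27}$. Moreover, $\gamma_r=\gamma_r^\circ$ for $r\le3$, and $\gamma_4\le0.9185$.*

*Proof of Theorem 2.* Stirling's formula gives $(\gamma_r^\circ)^2\ge\frac r{2\pi}e^{-1/(6r)}$. Lemma 4 gives $\gamma_r^2\le\frac r4(1-\frac{11}{27r})$. Therefore $\gamma_r^\circ\le\gamma_r\le\sqrt{\pi/2}\,\gamma_r^\circ$, which proves the last claim.

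Put $N=k+1$. By the AM–GM inequality, the terms of (1) with $d\ge2$ satisfy
$$
d\gamma_rq_d(x)\le\frac{\gamma_r}{r+1}\cdot\frac{N^3}{27}.
$$
Here $\gamma_1/2=1/(2e)>0.18393$, while Lemma 4 gives $\gamma_r/(r+1)\le0.1837$ for $r\ge2$. For $d=1$ and a given $r$, the largest term is $\gamma_r(k-r)(k-r-1)$.

For $k\le11$, substitute $\gamma_1=1/e$, $\gamma_2=4/e^2$, $\gamma_3=27/(2e^3)$, $\gamma_4\le0.9185$ and $\gamma_r\le\sqrt r/2$. The maximum occurs at $(d,r)=(1,1)$ for $k\le7$, and at $(1,2)$ for $8\le k\le11$.

Now let $k\ge440$. Take $r=1$, $d=N/6+\eta$ an integer with $|\eta|\le\frac12$, and $x=k-2d$. Then
$$
d\,q_d(x)\ge\frac{N^3}{54}-\frac{\eta^2N}2+\eta^3-\frac d4\ge\frac{N^3}{54}-\frac N5.
$$
So $d\gamma_1q_d(x)>0.1839N^3/27$, which exceeds every term with $d,r\ge2$. The terms with $d=1$ are at most $\max_r\frac12\sqrt r(k-r)^2\le\frac8{25\sqrt5}k^{5/2}$. This is also smaller when $k\ge440$. ∎

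## 6 Conclusions

We determined the first-order asymptotics of the minimax prediction risk for every alphabet size. For small $k\ge3$ the constant is attained by chains with an aperiodic core. For large $k$ it is attained by chains whose period is about $k/6$.

For $12\le k\le439$, formula (1) is exact, but we have evaluated it only within a factor $\sqrt{\pi/2}<1.26$. We conjecture that $\gamma_r=\gamma_r^\circ$ for all $r$, which would give a closed form for every $k$. Our error terms are not uniform in $k$, and the exact constant for growing alphabets remains to be found.

## 7 Proof of the lower bound

Use the prior of Section 3, and let $\tau$ be the entrance time to the core. Then $\tau\equiv n\pmod d$. Put $m=\lfloor n/\log n\rfloor$. Uniformly over multiples $t<m$ of $d$,
$$
\Pr(\tau=n-t)=\frac dn\,\alpha\Big(I+\frac{dQ}n\Big)^{(n-t)/d+O(1)}\mathbf q=\frac dn\big(f(1)+o(1)\big).
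$$

The optimal estimator is the posterior mean, and its Bayes risk is $I(\theta;X_{n+1}\mid X_0^n)$. Let $W_s:=X_{\tau+s}$. The waiting path is independent of $(\theta,W)$, and the step from $W_t$ depends on $\theta$ only when $d\mid t$. By the chain rule,
$$
I(\theta;X_{n+1}\mid X_0^n)\ge\sum_{t<m}\Pr(\tau=n-t)\,I(\theta;W_{t+1}\mid W_0^t)=\frac dn\big(f(1)+o(1)\big)\,I(\theta;W_0^m).
$$

At each positive multiple of $d$, any given state of $U$ has conditional probability at least $1/(2k)$ given the past. Except with exponentially small probability, it is therefore visited at least $m'=\lfloor m/(4kd)\rfloor$ times before time $m$. Its first $m'$ successors are i.i.d. given $\theta$. Thus each coordinate of $\theta$ can be estimated from $W_0^m$ with mean squared error $O(1/m)$.

The Gaussian maximizes entropy for a given second moment, and $\theta$ has a fixed finite differential entropy. Hence
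$$
I(\theta;W_0^m)\ge\tfrac12q_d(x)\log m-O(1).
$$
Since $\log m\asymp\log n$, the claimed bound follows. ∎

## 8 Proof of the upper bound

### 8.1 Hitting times

*Proof of Lemma 1.* (a) Let $A_t$ be the event in question. For each $0\le s\le t$, the Markov property gives $\Pr(A_t)\le\sum_z\Pr_z(A_{t-s})$. At most $m$ of the events $A_u$ occur on any path. Summing over $s$ gives $(t+1)\Pr(A_t)\le km$.

(b) Use the maximum row-sum norm, and let $A$ be substochastic. By Perron–Frobenius theory, its eigenvalues of modulus one are semisimple roots of unity of order at most $k$. Therefore $\|A^{L(N+1)}-A^{LN}\|$ decreases to $0$ as $N\to\infty$. By Dini's theorem the convergence is uniform in $A$. Apply this to $A=M^j$ and $N=\lfloor s/(jL)\rfloor$.

(c) Let $A$ be $M$ restricted to $[k]\setminus\{i\}$, and let $s_0=\lfloor n/4\rfloor$. Then $\Pr(\tau_i=s)=\mu A^{s-s_0}h$, where $h(z)=\Pr_z(\tau_i=s_0)\le4k/n$. Now apply (b). ∎

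### 8.2 Bounds valid at every scale

*Proof of Lemma 2.* **Moments of the loss.** Let $\lambda=mp_j$ and $z=\Delta_j(m)/\sqrt{1+\lambda}$, and let $n_j=\lambda+\Delta_j(m)$ be the count of $j$. Treating $n_j\ge\lambda/2$ and $n_j<\lambda/2$ separately gives $(1+\lambda)/(n_j+\beta)\le(2+4z^2)/\beta$. Since KL divergence is at most chi-squared divergence, for $m\ge1$,
$$
D_m\le\frac1m\sum_j\frac{(|\Delta_j(m)|+k)^2}{n_j+\beta}\le\frac{O(1)}m\sum_j\Big(1+\frac{\Delta_j(m)^4}{(1+mp_j)^2}\Big).\tag{3}
$$
The inequalities of Doob and Rosenthal give, for each fixed integer $a\ge1$,
$$
\mathbb E\max_{l\le2m}\Delta_j(l)^{2a}=O\big((1+mp_j)^a\big).\tag{4}
$$
In particular, $\|D_m\|_4=O(1/m)$.

**Number of visits.** Let $m_0=m_0(t)$ be the least $m$ with $\Pr(S_m\le t)\le\frac12$. Independence gives $\Pr(S_{jm}\le t)\le\Pr(S_m\le t)^j$, and consequently
$$
\Pr(S_m\le t)\le2^{-\lfloor m/m_0\rfloor},\qquad\Pr(S_m>t)\le2m/m_0.\tag{5}
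$$
For the second bound with $m<m_0$, take $j=\lfloor(m_0-1)/m\rfloor\ge m_0/(2m)$.

Write $w_m=\min(m/m_0,m_0/m)$. Since $\Pr(S_m\le2t)\le2\Pr(S_{\lfloor m/2\rfloor}\le t)$, we get $\Pr(t<S_m\le2t)=O(w_m)$. Therefore
$$
\|B_i(t)\|_2\le\sum_m\|D_m\|_4\Pr(t<S_m\le2t)^{1/4}=O\Big(\sum_m w_m^{1/4}/m\Big)=O(1).
$$

**The pointwise bound.** For $m$ a power of two, let $E_m$ be the event that $S_N=t$ for some $N\in[m,2m)$. Put $h=\lfloor t/2\rfloor$, and let $N'$ count the excursions completed by time $h$. If $G\ge0$ is a function of $X_0^h$, Lemma 1(a) applied from time $h$ gives
$$
\mathbb E[G;E_m]\le O(m/t)\,\mathbb E[G;N'<2m].\tag{6}
$$

On $E_m$, all but at most one of the $N$ excursions belong to one of two disjoint groups: those that end by time $h$, and those that start at time $t-h$ or later. Reversing the order of the $N$ excursions preserves probabilities on $E_m$ and exchanges the groups. Hence
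$$
\mathbb E[\Delta_j(N)^8;E_m]\le O(1)\,\mathbb E[1+\Delta_j(N')^8;E_m],\qquad
\Pr(E_m)\le2\Pr(E_m,\ N'\ge\lfloor m/2\rfloor).
$$
By (3), (4) and (6), the first inequality gives $\mathbb E[D_N^2;E_m]=O(1/(mt))$. By (5) and (6), the second gives $\Pr(E_m)=O(mw_m/t)$, where now $m_0=m_0(h)$. Cauchy–Schwarz yields $\mathbb E[D_N;E_m]=O(\sqrt{w_m}/t)$. Summing over the powers of two gives $\ell_i(t)=O(1/t)$. ∎

### 8.3 The chain at a quiet scale

We turn to Lemma 3. Take any sequence of chains and quiet times $t$, with $n\to\infty$. It suffices to prove the bound along a subsequence. We therefore assume that $n\bmod L$ is constant, and that the finitely many bounded quantities used below converge. "With high probability" means with probability tending to one.

**Classes.** For a lifted state $v$, let $E(v)$ be the set of edges $\varepsilon$ with $\lim\Pr_v(\sigma_\varepsilon\le t)>0$. Let $V(v)$ be the set of their endpoints; it contains $v$. Quietness gives two properties of the chain started at $v$.

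- (Q1) With high probability, it uses only edges of $E(v)$ for $Kt$ steps.
- (Q2) It uses any given edge of $E(v)$ within $t/K$ steps with probability bounded away from zero.

By (Q2) and the strong Markov property, $w\in V(v)$ implies $E(w)\subseteq E(v)$. Call $v$ *persistent* if $v\in V(w)$ for all $w\in V(v)$. The sets $V(v)$ with $v$ persistent partition the persistent states into *lifted classes*, and $E(\cdot)$ is constant on each.

Every $V(v)$ contains a persistent state. Repeated use of (Q2) shows that, with high probability, the chain enters a lifted class by time $t$. By (Q1), it then stays there until time $2t$.

The shift $(i,a)\mapsto(i,a+1)$ permutes the lifted classes. Their projections to $[k]$, which we call *classes*, are thus equal or disjoint. Let a lifted class have projection $\mathcal C$ and stabilizer $d\mathbb Z_L$, where $d\mid L$. Since distinct lifted classes are disjoint, it has the form
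$$
\{(i,a):i\in\mathcal C,\ a\equiv\phi(i)\bmod d\}
$$
for a *phase* map $\phi:\mathcal C\to\mathbb Z_d$. Its edges project to the *edges of $\mathcal C$*, and each of these raises $\phi$ by one. So $\phi$ is onto, and the *excess* $x_{\mathcal C}:=|\mathcal C|-d$ is nonnegative. Let $x^*:=\sum_{\mathcal C}x_{\mathcal C}$.

For $i\in\mathcal C$, let $s_i$ be the number of edges of $\mathcal C$ leaving $i$.

**Lemma 5.** *Fix $a\in\mathbb Z_L$. If $i\in\mathcal C$ and $d\mid a$, then*
$$
\sum_{\substack{t<s\le2t\\ s\equiv a\ (\mathrm{mod}\ L)}}\ell_i(s)\ \longrightarrow\ \frac dL\Big(\frac{s_i-1}2+(k-s_i)\beta\Big)\log2.
$$
*In all other cases the sum tends to $0$.*

*Proof.* The sum is the expectation of
$$
B:=\sum_mD_m\mathbf 1\{t<S_m\le2t,\ S_m\equiv a\bmod L\}.
$$
By Lemma 2, $B$ is uniformly integrable, so it suffices to find its limit in distribution. In the other cases $B=0$ with high probability. Assume then that $i\in\mathcal C$ and $d\mid a$.

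Restrict $M$ to the edges of $\mathcal C$ and renormalize the rows. By (Q1), the original and restricted chains can be coupled to agree for $Kt$ steps with high probability. Consider the restricted chain on the lifted class of $(i,0)$. By (Q2) it is irreducible, and the mean time to complete any edge from any state is at most some $h=o(t)$.

Its stationary law $\pi$ is invariant under the stabilizer. Setting $\nu:=t\sum_b\pi(i,b)$, we thus have $t\pi(i,a)=\nu d/L$. Kac's formula applied to edges gives $\nu p_j\to\infty$ for each edge $(i,j)$ of $\mathcal C$.

The return time $R$ to any lifted state satisfies
$$
\mathbb ER^2\le2\sum_{s\ge0}\mathbb E(R-s)^+\le2h\,\mathbb ER.
$$
A sum of $O(t/\mathbb ER)$ return times therefore has variance $o(t^2)$. So for fixed $u>0$, the number of visits to $(i,a)$ by time $ut$ is $(u+o_P(1))\nu d/L$. The number of visits to $i$ is $(u+o_P(1))\nu$. Consequently, in probability,
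$$
\frac1\nu\sum_m\mathbf 1\{t<S_m\le2t,\ S_m\equiv a\}\,\delta_{m/\nu}\ \longrightarrow\ \frac dL\,\mathrm{Leb}_{[1,2]}\quad\text{weakly}.\tag{7}
$$

If $(i,j)$ is not an edge of $\mathcal C$, then (Q1) shows that with high probability $j$ is absent from $Y_1,\dots,Y_{\lfloor3\nu\rfloor}$. Hence $\nu p_j\to0$.

Write $D_m=\sum_j[p_j\log(p_j/\hat p_j)-p_j+\hat p_j]$, where $\hat p$ is the add-$\beta$ estimate. Expand the terms of the edges to second order, using (4). Uniformly for $m=u\nu$ with $u\in[\frac12,3]$,
$$
\nu D_m=\frac1{2u^2}\sum_{j:\,(i,j)\text{ an edge of }\mathcal C}\frac{\Delta_j(m)^2}{\nu p_j}+\frac{(k-s_i)\beta}u+o_P(1).
$$
The increments of the vector $(\Delta_j/\sqrt{\nu p_j})_j$ in this sum tend to zero uniformly. By Donsker's theorem for triangular arrays, it converges to a Brownian motion $G(u)$ with covariance $\lim(I-\sqrt p\sqrt p^{\,\top})$. This matrix has trace $s_i-1$. Together with (7),
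$$
B\ \Longrightarrow\ \frac dL\int_1^2\Big(\frac{|G(u)|^2}{2u^2}+\frac{(k-s_i)\beta}u\Big)du.
$$
Taking expectations proves the lemma. ∎

For $i\in\mathcal C$, define
$$
g_i:=\lim\frac dL\sum_{a\in\{0,d,\dots,L-d\}}n\Pr(\tau_i=n-a)\le k.
$$
By Lemmas 1(c) and 5, the left side of Lemma 3 tends to
$$
\log2\sum_{\mathcal C}\sum_{i\in\mathcal C}g_i\Big(\frac{s_i-1}2+(k-s_i)\beta\Big).
$$
It remains to prove
$$
\sum_{\mathcal C}\sum_{i\in\mathcal C}g_i(s_i-1)\le2c_k.\tag{8}
$$

### 8.4 The cost of remembering the phase

The next lemma shows that a waiting chain that remembers the phase modulo $\delta$ spends $\delta$ states on each stage of its clock.

**Lemma 6.** *Let $Z$ be a continuous-time chain on $\mathcal W\sqcup\mathbb Z_d$, where $|\mathcal W|\le w$ and the points of $\mathbb Z_d$ are absorbing. Suppose its generator is invariant under a permutation $\sigma$ that acts on $\mathbb Z_d$ as $b\mapsto b+1$. Let $\psi_b:=\frac{\rm d}{{\rm d}u}\Pr(Z_u=b)|_{u=1}$. Then for all $v_b\ge0$,*
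$$
d\sum_b\psi_bv_b\le\max_{\delta\mid d}\ \delta\,\gamma_{\lfloor w/\delta\rfloor}\max_c\sum_{b\equiv c\ (\mathrm{mod}\ \delta)}v_b.
$$

*Proof.* We may assume $Z_0\in\mathcal W$. Let $T$ be the hitting time of $\mathbb Z_d$, and let $\bar Z_u$ be the $\sigma$-orbit of $Z_u$. By invariance, $\bar Z$ is a Markov chain. Track the gcd of $d$ and the sizes of the orbits visited so far. On $\{T<\infty\}$, let $\delta_1>\dots>\delta_l=\delta$ be the list of its values.

Fix an orbit $O\subseteq\mathcal W$, and apply $\sigma^{|O|}$ to the part of the path after its first entrance to $O$. This map fixes the entrance point, so it preserves the law of the path. It also preserves $\bar Z$, and it adds $|O|$ to $Z_T$ whenever $O$ is visited. Given $\bar Z$, the law of $Z_T$ is therefore invariant under adding $\delta$. Hence
$$
d\,\mathbb E[v_{Z_T}\mid\bar Z]\le\delta\max_c\sum_{b\equiv c\ (\mathrm{mod}\ \delta)}v_b.
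$$

The pair consisting of $\bar Z_u$ and the list so far is also a Markov chain. Conditioning it on absorption with a given final list is a Doob $h$-transform. The transient states of the conditioned chain are pairs $(O,j)$ with $\delta_j$ dividing $|O|$.

The $\delta_j$ are distinct multiples of $\delta$, so each $O$ occurs in at most $|O|/\delta$ pairs. There are thus at most $\lfloor w/\delta\rfloor$ transient states, and the conditional density of $T$ at $1$ is at most $\gamma_{\lfloor w/\delta\rfloor}$. Averaging over the lists proves the lemma. ∎

### 8.5 Analysis

Fix a class $\mathcal C$, with its $d$ and $\phi$. Let $X'$ follow $X$ until the entrance time $\tau_{\mathcal C}$ to $\mathcal C$. From then on, set
$$
X'_s=\phi(X_{\tau_{\mathcal C}})+s-\tau_{\mathcal C}\in\mathbb Z_d.
$$
This is a Markov chain on $k-x_{\mathcal C}$ states. Let $M'$ be its transition matrix, and let $A=\lim M'$.

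**The limit at time scale $n$.** By Lemma 1(b) and a diagonal argument, along a subsequence $(M')^{L\lfloor un/L\rfloor}\to\Pi(u)$ for all $u>0$. The limit is a continuous semigroup of stochastic matrices. It commutes with $A$ and satisfies $A^L\Pi(u)=\Pi(u)$.

We use Doob's structure theorem [Doo42; Chu67, Part II]. It states that a semigroup of finite stochastic matrices, continuous on $(0,\infty)$, has the form
$$
\Pi(u)=He^{uQ}R.
$$
Here $Q$ is a generator on a finite set $\mathcal S$, the matrices $H$ and $R$ are rectangular and stochastic, $RH=I$, and the rows of $R$ have disjoint supports.

The stochastic matrix $\sigma:=RAH$ commutes with $Q$ and satisfies $\sigma^L=I$. Having a stochastic inverse, it is a permutation. Each $b\in\mathbb Z_d$ has $\Pi(u)_{bb}=1$, so the point mass at $b$ is a row of $R$. Thus $b$ is an absorbing point of $\mathcal S$, and $\sigma(b)=b+1$.

**The number of states.** Let $y,z$ have the same phase in another class. With high probability, the chain from $y$ visits $z$ at a multiple of $L$ within $t=o(n)$ steps, without leaving that class. By the strong Markov property and Lemma 1(b), rows $y$ and $z$ of $\Pi(u)$ are equal. Therefore
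$$
|\mathcal S|=\operatorname{rank}\Pi(u)\le k-x^*.
$$

**Identification of $g_i$.** Let $Z$ have generator $Q$ and initial law $\mu'H$, where $\mu'$ is the limiting law of $X'_{n\bmod L}$. Fix $i\in\mathcal C$. Once the chain enters $\mathcal C$, with high probability
$$
\tau_i-\tau_{\mathcal C}\le t\quad\text{and}\quad\tau_i-\tau_{\mathcal C}\equiv\phi(i)-\phi(X_{\tau_{\mathcal C}})\pmod d.
$$
Also $\Pr(|\tau_i-un|\le t+L)\to0$, by Lemma 1(a). Evaluating $X'$ at time $(n\bmod L)+L\lfloor un/L\rfloor$, we obtain
$$
\Pr(\tau_i\le un,\ \tau_i\equiv n\bmod d)\longrightarrow\Pr(Z_u=\phi(i))\qquad(u>0).
$$
By Lemma 1(c), the limit of the left side increases by $\eta g_i/d+o(\eta)$ between $u=1$ and $u=1+\eta$. Hence $g_i=d\,\psi_{\phi(i)}$.

**Counting parameters.** Let phase $b$ of $\mathcal C$ contain $1+y_b$ states, so that $\sum_by_b=x_{\mathcal C}$. Since $s_i-1\le y_{\phi(i)+1}$,
$$
\sum_{i\in\mathcal C}g_i(s_i-1)\le d\sum_b\psi_bv_b,\qquad v_b:=(1+y_b)\,y_{b+1}.
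$$
For $\delta\mid d$, with congruences modulo $\delta$,
$$
\sum_{b\equiv c}v_b\le\Big(1+\sum_{b\equiv c}y_b\Big)\sum_{b\equiv c+1}y_b\le q_\delta(x_{\mathcal C}).
$$
The last step uses that the two residue classes are disjoint when $\delta\ge2$.

If $x^*=0$, then (8) is immediate. Otherwise apply Lemma 6 with $w=k-x^*-d$, and set $r_\delta=\lfloor w/\delta\rfloor$. Since $\delta\le d$, we have $(r_\delta+1)\delta+x^*\le k$. Each $q_\delta$ is a convex sequence vanishing at $0$, so
$$
\sum_{i\in\mathcal C}g_i(s_i-1)\le\max_{\delta\mid d}\delta\gamma_{r_\delta}q_\delta(x_{\mathcal C})\le\frac{x_{\mathcal C}}{x^*}\max_{\delta\mid d}\delta\gamma_{r_\delta}q_\delta(x^*)\le\frac{x_{\mathcal C}}{x^*}\,2c_k.
$$
Summing over the classes gives (8). This proves Lemma 3 and Theorem 1. ∎

## 9 Proof of the phase-type bounds

We prove Lemma 4. Let $Q$ be the subgenerator and $G=(-Q)^{-1}$. Conditioning on the first state $a$ and the last transient state $b$ writes any phase-type density as a mixture of the densities
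$$
f(s)=(e^{sQ})_{ab}/G_{ab}.
$$
Each is again phase-type of order $r$, by an $h$-transform. So assume that the chain starts at $a$ and exits only from $b$. Delete the states that it cannot visit.

### 9.1 General order

Let $T$ be the absorption time and $f_x$ its density from $x$. Put $F_x=\Pr_x(T\le1)$ and $F=F_a$. Let $\alpha_x(s)$ be the probability of being at $x$ at time $s$. For transient $x$, set
$$
J_x:=\int_0^1\alpha_x(s)f_x(1-s)\,ds,\qquad\text{so that}\qquad\sum_xJ_x=f(1).
$$

Now include the absorbing state among the states, and the exit rates in $Q$. Define
$$
u_x(s):=\Pr\nolimits_x(T\le1-s),\qquad\Phi(s):=\tfrac12\sum_{x,y}\alpha_x\alpha_y|u_x-u_y|.
$$
The function $\Phi$ is Lipschitz, with $\Phi(0)=0$ and $\Phi(1)=F(1-F)$. The backward equation reads
$$
-u_x'=\sum_{z\ne x}Q_{xz}(u_z-u_x)=f_x(1-s).
$$
With the forward equation and the convention $\operatorname{sgn}0=0$, we get for almost every $s$
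$$
\Phi'=\sum_{x,y}\alpha_x\alpha_y\sum_{z\ne x}Q_{xz}\big[|u_z-u_y|-|u_x-u_y|-\operatorname{sgn}(u_x-u_y)(u_z-u_x)\big].
$$
Every bracket is nonnegative by convexity. Keeping only $y=x$ gives $\Phi'\ge\sum_x\alpha_x^2f_x(1-s)$. Integrating and applying Cauchy–Schwarz,
$$
\sum_xJ_x^2/F_x\le F(1-F).\tag{9}
$$
Hence
$$
f(1)^2\le F(1-F)\sum_xF_x\le F(1-F)(r-1+F)\le\tfrac{r-1}4+\tfrac4{27}.
$$

If $a=b$, every path to absorption passes through $a$. Then $F_x\le F$ for all $x$, and $f(1)^2\le4r/27$. This suffices for $r=3,4$, so for these orders we assume $a\ne b$.

### 9.2 Orders at most three

Suppose $h$ is a density and $h(s)/s^{j-1}$ is log-convex. Then $h(s)\ge h(1)s^{j-1}e^{-\lambda(s-1)}$ for some $\lambda$, necessarily positive. Integrating gives
$$
h(1)\le\lambda^je^{-\lambda}/(j-1)!\le\gamma_j^\circ.\tag{10}
$$

The case $r=1$ is clear. For $r=2,3$, let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $-Q$, where $\lambda_1>0$ has the smallest real part. By Perron–Frobenius theory, $\lambda_1\le-Q_{xx}$ for all $x$. Cramer's rule then shows that the Laplace transform of $f$ is
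$$
\frac{b_0+b_1(z+\lambda_1)}{\prod_j(z+\lambda_j)},\qquad b_0,b_1\ge0.
$$
So $f$ is a convex combination of the functions $h_1,h_2$, where $h_l$ has transform $\prod_{j\ge l}\lambda_j/(z+\lambda_j)$.

A convolution of $j$ exponential densities, divided by $s^{j-1}$, is a mixture of exponential functions. Since $\gamma_j^\circ$ is increasing, (10) settles the case of real eigenvalues.

Otherwise $r=3$. Write the eigenvalues as $\bar\lambda-2\eta$ and $\lambda\pm{\rm i}\omega$, with $\lambda=\bar\lambda+\eta$ and $\eta\ge0$. The Loewy–London inequality $\operatorname{tr}Q^2\ge\sum_xQ_{xx}^2\ge(\operatorname{tr}Q)^2/3$ gives $\omega^2\le3\eta^2\le\lambda^2/3$.

We have $h_2(1)=(\lambda^2+\omega^2)e^{-\lambda}\sin\omega/\omega$. If $\omega^2\le\frac12$, this is at most $(\lambda^2+\frac12)e^{-\lambda}<0.62$. Otherwise it is at most $\frac43\gamma_2^\circ\cdot0.92<0.67$. Both bounds are below $\gamma_3^\circ$.

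Next, $h_1(s)$ is a positive multiple of $e^{-\bar\lambda s}g(s)$, where
$$
g'''=a_1g'+a_0g,\qquad g(0)=g'(0)=0,\quad g''(0)=1,
$$
with $a_1=3\eta^2-\omega^2\ge0$ and $a_0=2\eta(\eta^2+\omega^2)\ge0$. The Taylor coefficients of $g$ are therefore nonnegative.

Direct differentiation shows that $W=g'^2-gg''$ solves $W'''=a_1W'-a_0W$, with the same initial values as $g$. Thus, for $s>0$,
$$
W(s)=g(-s)\le g(s)\le2g(s)^2/s^2.
$$
This says that $g(s)/s^2$ is log-convex, and (10) gives $h_1(1)\le\gamma_3^\circ$.

### 9.3 Order four

Time reversal exchanges $a$ and $b$, and it preserves $f$, every $J_x$ and every $G_{xx}$. Let $m_x$ be the harmonic mean of $F_x$ and its counterpart for the reversed chain. Averaging the two versions of (9) gives
$$
\sum_xJ_x^2/m_x\le F(1-F),\qquad m_x\le1,\qquad m_a,m_b\le\frac{2F}{1+F}.
$$

Suppose first that both states other than $a,b$ have $J_x<f(1)/4$. Let $yf(1)$ be their total, so that $y<\frac12$. Then
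$$
\frac{F(1-F)}{f(1)^2}\ge\frac{y^2}2+\frac{(1-y)^2(1+F)}{4F}\ge\frac{1+3F}{16F}.
$$
Hence $f(1)^2\le16F^2(1-F)/(1+3F)<0.826$.

Otherwise, some $x\notin\{a,b\}$ has $J_x\ge f(1)/4$. It suffices to treat densities with $f(1)>\gamma_4/1.0004$. Let $\Lambda$ be the total time spent at $x$. Given that $x$ is visited, $\Lambda$ is exponential with mean $G_{xx}$.

We claim that $G_{xx}>0.24$. If not, reweight the paths by $e^{\Lambda/12}$. This adds $1/12$ to $Q_{xx}$ and, after an $h$-transform, gives another phase-type density of order four. Its value at $1$ is at least
$$
\Big(f(1)+\frac{J_x}{12}\Big)\Big(1-\frac{G_{xx}}{12}\Big)\ge\frac{49}{48}\cdot0.98\,f(1)>\gamma_4,
$$
a contradiction.

Since $T\ge\Lambda$ in both time directions, $m_x\le1-e^{-1/G_{xx}}<0.9845$. Using Cauchy–Schwarz and the tangent bound $4F/(1+F)\le(9+25F)/16$,
$$
f(1)^2\le F(1-F)\sum_zm_z\le F(1-F)(2.547+1.5625F)<0.8433<0.9185^2.\qquad∎
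$$

## 10 Proof for two states

The prior and the estimator below are adaptations of those in [FOPS16, HOP18].

### 10.1 Lower bound

Start at state $1$, and let $M_{12}=1/n$. Draw $p=M_{21}$ uniformly from the grid
$$
\{(\log n)^{-j}:1\le j\le J\},\qquad J=\Big\lfloor\frac{\log n}{2\log\log n}\Big\rfloor.
$$
For $t=o(n)$, the sample $1^{n-t}2^{t+1}$ has probability $\asymp(1-p)^t/(en)$ given $p$. On this sample, the optimal estimate of $p$ is
$$
\hat p_t=\sum_vv(1-v)^t\Big/\sum_v(1-v)^t,
$$
where $v$ ranges over the grid.

Fix $\eta\in(0,1)$. Let $p=(\log n)^{-j}$ with $j\le(1-\eta)J$, and let $\eta\le pt\le1/\eta$. Because the grid is geometric, the numerator is $O(1/t)$. For large $n$, the grid points below $p$ contribute at least $\eta J/2$ to the denominator. So $\hat p_t=O(p/(\eta^2J))$, and the loss is at least
$$
p\log(p/\hat p_t)-p\gtrsim p\log\log n.
$$
Summing over $t$ and averaging over $p$, the Bayes risk is
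$$
\gtrsim(1-\eta)\big(e^{-\eta}-e^{-1/\eta}\big)\frac{\log\log n}{en}.
$$
Now let $\eta\to0$.

### 10.2 Upper bound

Let $\epsilon=1/\log\log n$. Call a sample *special* if it equals $j^{n-t}i^{t+1}$ with $j\ne i$ and $t\le\epsilon n$. On such a sample, predict a change of state with probability $1/((t+1)\log n)$. On all other samples, use the add-one estimator.

By symmetry and linearity in $\mu$, assume $X_0=1$. Put $a=M_{12}$ and $p=M_{21}$. By Lemmas 1 and 2, the samples ending in $1$ contribute $\ell_1(n)=O(1/n)$. Those ending in $2$ with $n-\tau_2>\epsilon n$ contribute $O(\log(1/\epsilon)/n)$.

For $t\le\epsilon n$,
$$
\Pr(\tau_2=n-t)\le ae^{-a((1-\epsilon)n-1)}\lesssim\frac1{en}.
$$
A remaining sample that is not special contains a transition $1\to2$ after time $\tau_2$. The probability of such a transition within $2t$ steps is at most $2at$. By Lemma 2 and Cauchy–Schwarz, these samples contribute $O(ae^{-an/2}\sqrt{at})$ in the block $(t,2t]$. Their total is $O(ae^{-an/2}\sqrt{an})=O(1/n)$.

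On a special sample, the loss is at most
$$
p\log\log n+p^2(t+1)+\frac2{(t+1)\log n}.
$$
Multiplying by $(1-p)^t$ and summing over $t\le n$ gives at most $\log\log n+O(1)$. The total risk is therefore $\lesssim\log\log n/(en)$, which proves Theorem 3. ∎
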